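\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\begin{document}
\title{Minimizing Static Weighted Sum Download Time in Peer-to-Peer
Networks with Coding Only at the Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits one-to-many file transfer in a fully connected
peer-to-peer (P2P) network with uplink and downlink limits, a finely
divisible file, and link rates that stay fixed during the transfer. Xie,
van der Schaar and Wesel showed that a convex program of polynomial size
gives the minimum weighted sum download time (WSDT) for any nonnegative
weights, and that a linear code attains it. Their proof applies the network
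coding theorem to a time-expanded graph. This paper gives a short proof that
uses neither. Linear programming duality shows that every allocation can be
replaced by a two-hop allocation in which no peer is slower. It then suffices
for the source to send values of a polynomial and for the peers to forward
them. The argument also shows that the peers never need to recode, and that
for $N$ peers a program with $N^2$ variables is exact.
\end{abstract}

\section{Introduction}

In P2P file transfer, the receivers of a file lend their uplinks to its
distribution. The usual model lets every node reach every other node and
places the bottlenecks at the nodes. Two basic questions are how the
bandwidth should be allocated and how much coding is needed to use it.

When only uplinks are limited and all receivers want one common rate, two-hop
routing is optimal. This is the Mutualcast scheme of Li, Chou and Zhang
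\cite{Mutualcast}; see also Chiu et al.\ \cite{Chiu} and Chen et al.\
\cite{Chen}. Ponec et al.\ \cite{Ponec} and Karag\"oz et al.\ \cite{Karagoz}
prove routing optimality results for layered streams. There the demands are
nested, and again only uplinks are limited.

For file transfer with different finishing times, Wu et al.\ \cite{Wu} apply
the network coding theorem \cite{ACLY,LYC} to a time-expanded graph. Xie, van
der Schaar and Wesel \cite{XSW} use this method for the static scenario, in
which link rates are chosen once, and they allow downlink limits as well.
Their main result \cite[Theorem~1]{XSW} is that the minimum WSDT and an
optimal allocation can be computed in polynomial time by convex optimization.

The substance of that proof is a coding theorem for an arbitrary directed
graph, possibly with cycles. The cited theorem can be replaced by an analysis
of random linear coding, such as that of Lun et al.\ \cite{Lun} or the much
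shorter one of Haeupler \cite{Haeupler}, but these also construct a network
code for an arbitrary graph. This paper starts from the observation that the
graph is ours to choose, and chooses one on which the coding is trivial.

\section{Main Contribution}

Section~\ref{sec:static} proves \cite[Theorem~1]{XSW} for arbitrary uplink
limits, downlink limits and nonnegative weights. The new step is
Lemma~\ref{lem:flat}: the min-cut rates of any allocation can be matched by
an allocation in which peers forward only what they get from the source. The
proof of optimality uses linear programming duality and polynomial
interpolation. It needs no time-expanded graph, finishing order, network
coding theorem, random code, or max-flow min-cut theorem. As in \cite{XSW},
the running time is that of a general convex optimization algorithm.

Depth-2 allocations with erasure coding at the source, and the convex program
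for them, are due to \cite[Section~V]{XSW}. They are offered there as a
cheaper alternative, without a proof of optimality for general weights.
Lemma~\ref{lem:flat} shows that this program is always exact, which reduces
the number of variables from $N^3+N^2+N$ to $N^2$. The lemma differs from the
routing results above in allowing downlink limits and in not requiring the
data held by different peers to be nested.

Two short supplements follow, and Section~\ref{sec:static} depends on
neither. Section~\ref{sec:given} uses Haeupler's method to cover the case in
which an allocation is prescribed and may not be replaced.
Section~\ref{sec:equal} gives a direct proof of the equal-weight formula
\cite[Theorem~2]{XSW}, under that paper's assumption that no peer's uplink
exceeds its downlink. Section~\ref{sec:conclusion} concludes. Dynamic
allocations are not considered.

\section{Convex Optimization of the Static WSDT}
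\label{sec:static}

A source $s$ holds a file of size $B>0$ and has uplink capacity $U_s>0$. Each
peer $j\in P=\{1,\dots,N\}$ has uplink capacity $U_j\ge0$, downlink capacity
$D_j>0$ and weight $W_j\ge0$. An infinite $D_j$ can be replaced by the sum of
all uplink capacities, so we take all capacities to be finite. There is a
link $(u,v)$ from each node $u$ to each peer $v\ne u$, which makes $N^2$
links. An \emph{allocation} is a vector $c\ge0$ of link rates with
\begin{equation}\label{eq:cap}
\sum_v c_{uv}\le U_u\quad(u\in P\cup\{s\}),\qquad
d_v(c):=\sum_u c_{uv}\le D_v\quad(v\in P).
\end{equation}
The allocation stays fixed, and peers remain in the network after they
finish. If peer $j$ finishes at time $t_j$, the WSDT is $\sum_jW_jt_j$. Terms
of weight zero are omitted from all such sums, and $B/0=\infty$.

As in \cite{XSW}, the file is finely divisible and forwarding delay is
negligible. We make this precise as follows. For an integer $n$, use rounds
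of length $1/n$ and chunks of size $1/n^2$, regarded as elements of a finite
field that may depend on $n$. The file has $K=\lceil n^2B\rceil$ chunks. In
each round, link $(u,v)$ carries $\lfloor nc_{uv}\rfloor$ chunks, computed
from what $u$ held at the start of the round. Times $(t_j)$ are
\emph{achievable} under $c$ if, for every $\varepsilon>0$, some $n$ and some
code let every peer $j$ decode by time $t_j+\varepsilon$.

\subsection{The Cut Bound}

For $S\subseteq P$ and $j\in P$, let
\[
c(S)=\sum_{u\notin S,\ v\in S}c_{uv},\qquad
\lambda_j(c)=\min_{S\subseteq P:\ j\in S}c(S).
\]
The following bound is standard.

\begin{lemma}[Cut Bound]\label{lem:cut}
Times achievable under $c$ satisfy $t_j\ge B/\lambda_j(c)$ for all $j$.
\end{lemma}

\begin{proof}
The chunks entering $S$ determine everything that its members hold. A member
can therefore decode only after $K\ge n^2B$ chunks have entered. By time $t$,
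at most $n^2t\,c(S)$ have entered.
\end{proof}

\subsection{Depth-2 Allocations}

An allocation $x$ has \emph{depth 2} if $x_{ij}\le x_{si}$ for all distinct
peers $i,j$. Under such an allocation, every downloaded chunk can be made
useful. The scheme is that of \cite[Section~V]{XSW}, with a Reed--Solomon
code \cite{RS} as the erasure code.

\begin{lemma}[Coding at the Source]\label{lem:rs}
Under a depth-2 allocation $x$, the times $t_j=B/d_j(x)$ are achievable with
a linear code in which the peers only forward chunks.
\end{lemma}

\begin{proof}
View the file as the coefficients of a polynomial of degree less than $K$
over a sufficiently large field. Each chunk sent by the source is the value
of this polynomial at a new point. In each round, peer $i$ forwards to peer
$j$ some $\lfloor nx_{ij}\rfloor$ of the $\lfloor nx_{si}\rfloor$ values that
it got from the source in the previous round. By time $t$, peer $j$ has the
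values at $n^2t\,d_j(x)-O(n)$ distinct points. If $t>B/d_j(x)$ and $n$ is
large, there are at least $K$ of them, and they determine the polynomial.
\end{proof}

As an example, take the butterfly allocation, with rate $1$ on the links
\[
s\to1,2;\qquad 1\to3,5;\qquad 2\to3,6;\qquad 3\to4;\qquad 4\to5,6.
\]
Its min-cut rates are $(1,1,2,1,2,2)$, and it is the classical example of a
network that needs coding at an interior node. Now put rate $1/2$ instead on
the links
\[
s\to1,2,3,4;\qquad 1,2,3,4\to5,6;\qquad 1,2,4\to3;\qquad 1\to2\to4\to1.
\]
Each node uploads and downloads exactly as much as before. The new allocation
has depth 2, so Lemma~\ref{lem:rs} delivers the rates $(1,1,2,1,2,2)$.

\subsection{Optimality of Depth 2}

Such a replacement always exists. To prove it, we use the dual prices of the
depth-2 problem to place each node at a point of $\mathbb R^N$, and read off
cuts from the coordinates. Representing a dual solution for cut constraints
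in this way follows the simplex embeddings of Chakrabarty, Devanur and
Vazirani \cite{CDV} for Steiner trees. Write $a^+=\max(a,0)$ and
$|y|=\sum_jy_j$.

\begin{lemma}[Depth 2 Suffices]\label{lem:flat}
For every allocation $c$ there is a depth-2 allocation $x$ with
$d_j(x)\ge\lambda_j(c)$ for all $j$.
\end{lemma}

\begin{proof}
The vectors $r\in\mathbb R^N$ with $r\le d(x)$ for some depth-2 allocation
$x$ form a polyhedron. It is closed downward, so its defining inequalities
have nonnegative coefficients. It therefore suffices to fix $w\ge0$ and show
that $w\cdot\lambda(c)\le M$, where $M$ is the maximum of $w\cdot d(x)$ over
depth-2 allocations.

\medskip\noindent(\textbf{Prices})
Linear programming duality gives prices $p_u,q_v\ge0$ for the constraints
\eqref{eq:cap} such that $\sum_up_uU_u+\sum_vq_vD_v=M$ and
\[
\sum_{(u,v)}(w_v-p_u-q_v)\,x_{uv}\le0
\quad\text{whenever $x\ge0$ and $x_{ij}\le x_{si}$ for all $i\ne j$.}
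\]
Place the source at $y^s=0$, and place peer $i$ at the point $y^i$ with
\[
y^i_i=w_i,\qquad y^i_j=(w_j-p_i-q_j)^+\quad(j\ne i).
\]
Take $x$ to be $1$ on the link $(s,i)$ and on the links $(i,j)$ with
$y^i_j>0$, and $0$ elsewhere. The dual inequality becomes
\begin{equation}\label{eq:norm}
|y^i|\le p_s+q_i .
\end{equation}
This inequality involves no other peer's uplink price. We may thus lower each
$p_i$, $i\in P$, moving $y^i$ accordingly, until $p_i=0$ or \eqref{eq:norm}
is an equality. Afterward $\sum_up_uU_u+\sum_vq_vD_v\le M$.

\medskip\noindent(\textbf{Lengths})
Let $\ell(u,v)=\sum_j(y^v_j-y^u_j)^+$. We claim that every link satisfies
\begin{equation}\label{eq:length}
\ell(u,v)\le p_u+q_v .
\end{equation}
For $u=s$ this is \eqref{eq:norm}. If $u,v$ are peers with $p_u\le p_v$, then
$y^v_j\le y^u_j$ for all $j\ne v$, so
\[
\ell(u,v)=w_v-(w_v-p_u-q_v)^+\le p_u+q_v .
\]
If they are peers with $p_u>p_v$, then $p_u>0$, so $|y^u|=p_s+q_u$. The
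previous case applies to the reverse link, and hence
\[
\ell(u,v)=\ell(v,u)+|y^v|-|y^u|
\le(p_v+q_u)+(p_s+q_v)-(p_s+q_u)<p_u+q_v .
\]

\medskip\noindent(\textbf{Cuts})
For $0\le\theta<w_j$, the set $\{v\in P:y^v_j>\theta\}$ contains $j$, so the
rate entering it is at least $\lambda_j(c)$. Link $(u,v)$ enters it exactly
when $y^u_j\le\theta<y^v_j$. Integrating over $\theta$ gives
$w_j\lambda_j(c)\le\sum_{(u,v)}c_{uv}(y^v_j-y^u_j)^+$. Summing over $j$ and
using \eqref{eq:length} and \eqref{eq:cap}, we get
\[
w\cdot\lambda(c)\le\sum_{(u,v)}c_{uv}(p_u+q_v)
\le\sum_up_uU_u+\sum_vq_vD_v\le M.\qedhere
\]
\end{proof}

\subsection{The Convex Programs}

Let $F(r)=\sum_jW_jB/r_j$ for $r\ge0$. This function is convex and
nonincreasing in each coordinate. The program of \cite[Theorem~1]{XSW} is
\begin{equation}\label{eq:flow}
\begin{array}{ll}
\min & F(r)\\
\text{subject to} & c\text{ is an allocation},\\
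& f^{(k)}\text{ is an $s$--$k$ flow of value at least $r_k$, with
$0\le f^{(k)}\le c$}\quad(k\in P),
\end{array}
\end{equation}
where $f^{(k)}$ is conserved at peers other than $k$ and is zero on links
leaving $k$. The depth-2 program is
\begin{equation}\label{eq:two}
\min\ F(d(x))\quad\text{subject to $x$ being a depth-2 allocation.}
\end{equation}
It is a restriction of \eqref{eq:flow}. Indeed, given $x$, take $c=x$ and
$r=d(x)$, and let $f^{(k)}$ send $x_{sk}$ directly and $x_{ik}$ along each
path $s\to i\to k$.

\begin{theorem}[Minimum Static WSDT]\label{thm:main}
In a P2P network with uplink and downlink limits and nonnegative weights, the
minimum WSDT over all static allocations and all codes is the common optimal
value of \eqref{eq:flow} and \eqref{eq:two}. Every optimal solution of
\eqref{eq:two} is optimal for \eqref{eq:flow}, and achieves this WSDT with a
linear code in which only the source encodes. For rational data, solving
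either program yields the minimum WSDT, and an allocation achieving it, to
within an additive error $\varepsilon$ in time polynomial in the input length
and $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $x^*$ be optimal for \eqref{eq:two}, with value $F^*$. It exists because
the feasible set is compact and $F$ is lower semicontinuous.

\medskip\noindent(\textbf{Converse})
By Lemma~\ref{lem:flat}, $F(\lambda(c))\ge F^*$ for every allocation $c$. By
Lemma~\ref{lem:cut}, every WSDT achievable under $c$ is at least
$F(\lambda(c))$. So is the value of every feasible point of \eqref{eq:flow}
with allocation $c$, because a flow cannot exceed a cut.

\medskip\noindent(\textbf{Achievability})
The allocation $x^*$ gives a feasible point of \eqref{eq:flow} with value
$F^*$, and it achieves WSDT $F^*$ by Lemma~\ref{lem:rs}.

\medskip\noindent(\textbf{Complexity})
The ellipsoid method \cite{GLS} minimizes a polynomial-time computable,
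convex, $L$-Lipschitz function over a rational polytope to within
$\varepsilon$, in time polynomial in the input length, $\log L$ and
$\log(1/\varepsilon)$. Let $F_0$ be the value obtained by serving each peer
$j$ directly at rate $\min(U_s/N,D_j)$. Adding the linear constraints
$F_0r_j\ge W_jB$ to either program, with $r=d(x)$ in \eqref{eq:two}, excludes
no optimum. It bounds $|\partial F/\partial r_j|$ by $F_0^2/(W_jB)$ when
$W_j>0$, so the method applies. If $r$ is obtained from \eqref{eq:flow}, then
a depth-2 allocation with $d(x)\ge r$ exists by Lemma~\ref{lem:flat}, and
linear programming finds it.
\end{proof}

\section{Coding for a Prescribed Allocation}
\label{sec:given}

Program \eqref{eq:flow} may also have optimal solutions that are not of depth
2. Theorem~\ref{thm:main} replaces them, but they can be used unchanged if
the peers recode. This follows from \cite[Lemma~3]{XSW}, which we reprove for
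completeness. The argument is Haeupler's projection analysis
\cite{Haeupler}, adapted to fixed link rates.

\begin{lemma}[Prescribed Allocation]\label{lem:given}
Under any allocation $c$, the times $t_j=B/\lambda_j(c)$ are achievable with
a binary linear code.
\end{lemma}

\begin{proof}
Let chunks be bits. Let each transmitted bit be the sum of an independent,
uniformly random subset of the bits held by its sender, the subsets being
known to all nodes. Fix $\varepsilon>0$ and a peer $j$ with
$\lambda=\lambda_j(c)>0$, and put $T=\lfloor n(t_j+\varepsilon)\rfloor$. By
linearity, $j$ can decode after $T$ rounds unless some nonzero file gives it
only zeros.

Fix a nonzero file, and call a node \emph{active} once it holds a $1$. The
source is active, and active nodes send independent fair bits. Call a round
\emph{idle} if $j$ is inactive at its start and no node becomes active during
it. While $j$ is inactive, at least $n\lambda-N^2$ bits per round pass from
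active to inactive nodes. Given the past, a round is therefore idle with
probability at most $2^{-(n\lambda-N^2)}$.

If $j$ is inactive after $T$ rounds, at least $T-N$ of them were idle. There
are at most $2^T$ sets of rounds and $2^K$ files, so $j$ fails with
probability at most
\[
2^{K+T-(T-N)(n\lambda-N^2)}=2^{-\varepsilon\lambda n^2+O(n)}.
\]
For large $n$ this is below $1/N$ for every such $j$, so one choice of
subsets serves them all.
\end{proof}

\section{A Closed-Form Allocation for Equal Weights}
\label{sec:equal}

Suppose that $W_j=1$ and, as in \cite{XSW}, that $U_j\le D_j$ for every peer.
Let $\tilde D_j=\min(D_j,U_s)$ and $U=\sum_{j\in P}U_j$. Put
$r^*_j=\min(R,\tilde D_j)$, where $R>0$ satisfies
\[
\sum_jr^*_j=\min\Big(U_s+U,\ \sum_j\tilde D_j\Big).
\]
The Extended Mutualcast algorithm of \cite{XSW} attains these rates by
repeated calls to Mutualcast, and is verified by cases and induction. The
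proof below keeps its layering idea but writes down the allocation in one
step.

\begin{theorem}[Minimum Sum Download Time]\label{thm:equal}
If $U_j\le D_j$ for every peer, the minimum static sum download time is
$\sum_jB/r^*_j$.
\end{theorem}

\begin{proof}
(\textbf{Converse})
For achievable times, let $r_j=B/t_j$. The cuts $\{j\}$ and $P$ in
Lemma~\ref{lem:cut} give $r_j\le\tilde D_j$ and $\sum_jr_j\le U_s+U$, so
$\sum_jr_j\le\sum_jr^*_j$. For each $j$, either $r^*_j=R$ or
$r_j\le r^*_j<R$. By convexity,
\[
\frac1{r_j}-\frac1{r^*_j}\ge\frac{r^*_j-r_j}{(r^*_j)^2}
\ge\frac{r^*_j-r_j}{R^2}.
\]
Summing over $j$ proves the bound.

\medskip\noindent(\textbf{Achievability})
Number the peers so that $r^*_1\le\dots\le r^*_N=:m$, and note that
$m\le U_s$. Represent a stream of rate $m$ by the interval $[0,m)$. Peer $j$
will receive the part $[0,r^*_j)$. Let
\[
G(z)=\sum_{j<N}\min(r^*_j,z)=\sum_{j\in P}\min(r^*_j,z)-z
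\qquad(0\le z\le m).
\]
For $0\le i\le N$, let $z_i$ be the least $z$ with
$G(z)=\min(U_1+\dots+U_i,\,G(m))$. Then $0=z_0\le\dots\le z_N\le m$. Also
$z_i\le r^*_i$ for each peer $i$. This is clear if $r^*_i=m$. Otherwise
$r^*_k=D_k\ge U_k$ for all $k\le i$, so $G(r^*_i)\ge U_1+\dots+U_i$.

The source sends $[z_{i-1},z_i)$ to peer $i$, which forwards to each other
peer $j$ the part lying below $r^*_j$. The source also sends $[z_N,r^*_j)$,
if nonempty, directly to $j$. Thus $j$ receives exactly $[0,r^*_j)$, at rate
$r^*_j\le D_j$. Since $z_i\le r^*_i$, peer $i$ uploads
$G(z_i)-G(z_{i-1})\le U_i$. The source uploads the rest of the traffic,
\[
\sum_jr^*_j-G(z_N)=\max\Big(\sum_jr^*_j-U,\ m\Big)\le U_s .
\]
This is a depth-2 allocation, and Lemma~\ref{lem:rs} applies.
\end{proof}

Like Extended Mutualcast, this allocation can be run without any coding. Cut
$[0,m)$ at all the points $z_i$ and $r^*_j$, and give a piece of length $a$
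exactly $\lfloor na\rfloor$ chunk slots per round. Each slot reaches a set of
peers of the form $\{k,\dots,N\}$. Fill the slots in turn. For each slot,
take the highest-numbered recipient not yet assigned the whole file, if there
is one, and choose a chunk not yet assigned to it. The assigned sets remain
nested, so this chunk is new to every recipient that still needs one.

\section{Conclusion}
\label{sec:conclusion}

This paper proves the static WSDT theorem of Xie, van der Schaar and Wesel by
showing that depth-2 allocations lose nothing in a fully connected network
with node capacities. An optimal static transfer therefore needs only an
erasure code at the source and forwarding at the peers. Since
Lemma~\ref{lem:flat} does not involve the weights, the same reduction applies
to any objective that is nondecreasing in the download times.

\begin{thebibliography}{99}

\bibitem{XSW} B.~Xie, M.~van der Schaar and R.~D. Wesel, ``Minimizing
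weighted sum download time for one-to-many file transfer in peer-to-peer
networks,'' arXiv:1002.3449, 2010.

\bibitem{Mutualcast} J.~Li, P.~A. Chou and C.~Zhang, ``Mutualcast: An
efficient mechanism for content distribution in a peer-to-peer (P2P)
network,'' Microsoft Research technical report, 2004.

\bibitem{Chiu} D.~M. Chiu, R.~W. Yeung, J.~Huang and B.~Fan, ``Can network
coding help in P2P networks?'' in \emph{Proc. NetCod}, 2006.

\bibitem{Chen} M.~Chen, M.~Ponec, S.~Sengupta, J.~Li and P.~A. Chou,
``Utility maximization in peer-to-peer systems,'' Microsoft Research
MSR-TR-2008-47, 2008.

\bibitem{Ponec} M.~Ponec, S.~Sengupta, M.~Chen, J.~Li and P.~A. Chou,
``Multi-rate peer-to-peer video conferencing: A distributed approach using
scalable coding,'' in \emph{Proc. IEEE ICME}, 2009.

\bibitem{Karagoz} B.~Karag\"oz, S.~Yavuz, T.~Ho and M.~Effros,
``Multi-resolution video streaming in peer-to-peer networks,''
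arXiv:1304.1858, 2013.

\bibitem{Wu} Y.~Wu, Y.~C. Hu, J.~Li and P.~A. Chou, ``The delay region for
P2P file transfer,'' in \emph{Proc. IEEE ISIT}, 2009.

\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R. Li and R.~W. Yeung, ``Network
information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{LYC} S.-Y.~R. Li, R.~W. Yeung and N.~Cai, ``Linear network coding,''
\emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{Lun} D.~S. Lun, M.~M\'edard, R.~Koetter and M.~Effros, ``On coding
for reliable communication over packet networks,'' arXiv:cs/0510070, 2005.

\bibitem{Haeupler} B.~Haeupler, ``Analyzing network coding gossip made
easy,'' in \emph{Proc. ACM STOC}, 2011; arXiv:1010.0558.

\bibitem{RS} I.~S. Reed and G.~Solomon, ``Polynomial codes over certain
finite fields,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~8, 1960.

\bibitem{CDV} D.~Chakrabarty, N.~R. Devanur and V.~V. Vazirani, ``New
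geometry-inspired relaxations and algorithms for the metric Steiner tree
problem,'' \emph{Math. Program.}, vol.~130, 2011.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.

\end{thebibliography}
\end{document}
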